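\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ep}{\varepsilon}
\newcommand{\G}{D^{\mathrm{sym}}_{\omega,\lambda}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hx}{\hat x}
\newcommand{\hq}{\hat q}
\newcommand{\hy}{\hat y}

\title{On the Optimal Complexity of Bregman Stationarity:\\
Convex Problems Are as Hard as Relatively Weakly Convex Ones}
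\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bregman subgradient methods find an $\ep$-stationary point of a relatively weakly convex function with $\mathcal O(\ep^{-4})$ oracle calls. In Euclidean geometry, convexity lowers this cost to $\widetilde{\mathcal O}(\ep^{-2})$. We show that this improvement has no dimension-free Bregman counterpart. Every randomized algorithm needs $\Omega(\ep^{-4}/\log\ep^{-1})$ calls, even when the objective is convex and polyhedral, the oracle is exact, the feasible set is a known polytope, and the distance generating function is the entropy. Given a bound on the initial Bregman distance to a solution, the optimal complexity is $\widetilde\Theta(\ep^{-8/3})$. The same two exponents are optimal for smooth convex problems with noisy gradients. With exact gradients, the optimal complexities are $\widetilde\Theta(\ep^{-2})$ and $\widetilde\Theta(\ep^{-2/3})$, against the Euclidean $\ep^{-1}$ and $\ep^{-1/2}$. Upper and lower bounds agree in all problem parameters, up to logarithmic factors.
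\end{abstract}

\section{Introduction}

Consider the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ F(x):=f(x)+r(x),
\end{equation}
in which $r$ is the indicator function of a closed convex set $X$. Let $\omega$ be continuously differentiable near $X$ and $1$-strongly convex on $X$ for some norm $\|\cdot\|$. Write $D_\omega(z,x)=\omega(z)-\omega(x)-\ip{\nabla\omega(x)}{z-x}$. The objective is $\rho\omega$-relatively weakly convex if $F+\rho\omega$ is convex. For $\lambda>0$ with $\lambda\rho<1$, its Bregman Moreau envelope and proximal point at $x\in X$ are
\[
F_\lambda^\omega(x):=\min_{z\in X}\Big\{f(z)+\frac1\lambda D_\omega(z,x)\Big\},\qquad
\hx:=\operatorname*{argmin}_{z\in X}\Big\{f(z)+\frac1\lambda D_\omega(z,x)\Big\}.
\]

\begin{definition}[Bregman stationarity measure, \citealp{ZH}]
A point $x\in X$ is $\ep$-stationary if
\[
\G(\hx,x):=\lambda^{-2}\big(D_\omega(\hx,x)+D_\omega(x,\hx)\big)\le\ep^2 .
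\]
\end{definition}

\citet{JBZ} reach this criterion in $\mathcal O(\ep^{-4})$ iterations with deterministic and stochastic model-based methods, extending work of \citet{ZH} and \citet{DDM}. For initial gap $\Delta$, relative Lipschitz constant $L$ and $\lambda\rho\le1/2$, the leading term of such bounds is $L^2\Delta/(\lambda\ep^4)$.

This term does not improve as $\rho\to0$, so the theory charges as much for a convex problem as for a nonconvex one. In Euclidean geometry that is wasteful: recursive regularization solves the convex case with $\widetilde{\mathcal O}(\ep^{-2})$ calls \citep{AZ,DD}. The optimal rates for convex function values carry over to every strongly convex $\omega$, so one would expect the rates for stationarity to carry over too. We prove that they do not, and we determine the rates that replace them.

\subsection{Contributions}

Table~\ref{tab} summarizes the results. There $R$ bounds the initial Bregman distance to a minimizer.

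\begin{itemize}
\item We prove that $L^2\Delta/(\lambda\ep^4)$ is optimal, up to one logarithm, already for convex polyhedral objectives and exact oracles (Theorem~\ref{thm:lower}). The algorithm may be randomized and has full knowledge of $X$ and $\omega$. The function $\omega$ is the Boltzmann--Shannon entropy.
\item We determine the complexity when $R$ is also given. It is governed by the quantity
\begin{equation}\label{eq:H}
H:=\min\Big\{\frac{\Delta}{\lambda\ep^2},\ \Big(\frac{R}{\lambda^2\ep^2}\Big)^{1/3}\Big\}.
\end{equation}
Nonsmooth convex problems need $\widetilde\Theta(HL^2/\ep^2)$ calls. Smooth convex problems with gradient variance $\sigma^2$ need $\widetilde\Theta(H(1+\sigma^2/\ep^2))$ calls. A classical two-phase scheme, which is suboptimal in Euclidean geometry, attains both bounds (Theorem~\ref{thm:upper}).
\item Our instances have exponentially large dimension, and we show that this is necessary for the entropic norms we use. For these norms the stochastic nonsmooth complexity in dimension $d$ is $\widetilde\Theta(\min\{H,\log d\}L^2/\ep^2)$ (Proposition~\ref{prop:norm} and Remark~\ref{rem:dim}).
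\end{itemize}

\begin{table}[ht]
\centering
\caption{Dimension-free complexity as $\ep\to0$, up to logarithms. The lower bounds for the six boldface entries are proved here.}\label{tab}
\medskip
\begin{tabular}{lccccc}
\toprule
&\multicolumn{2}{c}{Convex, Euclidean}&\multicolumn{2}{c}{Convex, Bregman}&Nonconvex\\
&given $\Delta$&given $R$&given $\Delta$&given $R$&given $\Delta$\\
\midrule
Nonsmooth&$\ep^{-2}$&$\ep^{-2}$&$\boldsymbol{\ep^{-4}}$&$\boldsymbol{\ep^{-8/3}}$&$\ep^{-4}$\\
Smooth, noisy gradients&$\ep^{-2}$&$\ep^{-2}$&$\boldsymbol{\ep^{-4}}$&$\boldsymbol{\ep^{-8/3}}$&$\ep^{-4}$\\
Smooth, exact gradients&$\ep^{-1}$&$\ep^{-1/2}$&$\boldsymbol{\ep^{-2}}$&$\boldsymbol{\ep^{-2/3}}$&$\ep^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Literature Review and Related Work}

\paragraph{Bregman stationarity.}
Besides the works above, \citet{FH} analyze stochastic mirror descent on relatively smooth nonconvex problems and compare several stationarity measures. \citet{CLS} show that such measures can be spuriously small near the boundary of the domain of $\omega$. This is the main obstacle to a lower bound, because an algorithm that knows $\omega$ can search for those points.

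\paragraph{Small gradients in convex optimization.}
\citet{Nes} obtains the rate $\ep^{-2/3}$ by running an accelerated method followed by gradient descent, and improves it by regularization. \citet{KF} and \citet{LPR} give optimal Euclidean methods. With noise, \citet{AZ} improves a two-phase rate $\ep^{-8/3}$ to $\widetilde{\mathcal O}(\ep^{-2})$; see \citet{Fos} for sharp bounds and \citet{DD} for the nonsmooth case. The non-Euclidean methods of \citet{DG} and \citet{Kim} reduce a fixed norm or convex function of the gradient. That is a different goal from ours, where the metric depends on the current point.

\paragraph{Lower bounds.}
\citet{Car} and \citet{Arj} prove the bounds $\ep^{-2}$ and $\ep^{-4}$ for smooth nonconvex problems. Closest to our first result, \citet{LP} prove an $\ep^{-4}$ bound for Euclidean weakly convex problems with exact oracles, and \citet{Liu} treats randomized parallel algorithms. By Table~\ref{tab}, such Euclidean instances must be nonconvex. \citet{Dra} rule out acceleration of function values under relative smoothness. Our smooth instances are smooth for a fixed norm, so their function values can be accelerated and the obstruction concerns stationarity alone.

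We borrow three standard devices: maxima of affine functions with staggered offsets \citep{Nem}, local smoothing \citep{GN}, and an oracle that answers only with small probability \citep{Arj}. Keeping entropic weights above a floor is familiar from \citet{HW}. The new ingredient is the multiscale polytope of Section~\ref{sec:construction}.

\subsection{Notation}

The dual norm is $\|\cdot\|_*$, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. Inequalities and scalar functions act on vectors coordinatewise. For a vector $q$ and a set $v$ of indices, $q(v)$ is the sum of the entries indexed by $v$.

\section{Two-Phase Bregman Method}\label{sec:upper}

This section gives the upper bounds. They adapt known Euclidean arguments, and we include them to show that the lower bounds of Section~\ref{sec:lower} are attained.

\subsection{Preliminaries and Assumptions}

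\begin{assumption}\label{as:basic}
The function $f:\R^d\to\R$ is convex and has a minimizer $x^*$ on $X$. The starting point $x^0\in X$ satisfies $f(x^0)-f(x^*)\le\Delta$ and $D_\omega(x^*,x^0)\le R$. One of $\Delta$ and $R$ may be infinite.
\end{assumption}

\begin{assumption}\label{as:oracle}
At $x\in X$ the oracle returns a random vector $g$ with $\E g\in\partial f(x)$, and one of the following holds.
\begin{enumerate}[label=\textbf{A\arabic*:}]
\item \textbf{Nonsmooth case.} $\E\|g\|_*^2\le L^2$, and $\lambda>0$ is arbitrary. Set $N:=L^2/\ep^2$.
\item \textbf{Smooth case.} $\nabla f$ is $\beta$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$, $\E\|g-\nabla f(x)\|_*^2\le\sigma^2$, and $\lambda=1/\beta$. Set $N:=1+\sigma^2/\ep^2$.
\end{enumerate}
\end{assumption}

We assume $N,H\ge1$. Under A1, the linear models $f(x)+\ip{g}{\cdot-x}$ satisfy on $X$ the three model conditions in Assumption~3.1 of \citet{JBZ}, for all $\tau,\rho>0$ and with relative Lipschitz constant $\sqrt2L$. Their formal statements take $r$ finite-valued. We work with a constraint set, as in \citet{ZH}.

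\subsection{Algorithm TPB}

The first phase reduces the objective gap. The second is the Bregman proximal subgradient method, restarted from the resulting point.

\begin{algo}[Two-Phase Bregman method, TPB]\label{alg}\leavevmode
\begin{enumerate}
\item If $H=\Delta/(\lambda\ep^2)$, set $z^0=x^0$. Otherwise, obtain $z^0$ from $\lceil NH\rceil$ steps of averaged mirror descent under A1, or of the accelerated method of \citet{GL} under A2.
\item Let $t=\lambda/(2N)$. For $k=0,\dots,K-1$, query $g_k$ at $z^k$ and set
\[
z^{k+1}=\operatorname*{argmin}_{z\in X}\big\{t\ip{g_k}{z}+D_\omega(z,z^k)\big\}.
\]
\item Return a uniformly random point among $z^0,\dots,z^{K-1}$.
\end{enumerate}
\end{algo}

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:basic} and~\ref{as:oracle}, Algorithm~\ref{alg} with $K=\lceil CNH\rceil$ makes $\mathcal O(NH)$ oracle calls and returns $x$ with $\E\,\G(\hx,x)\le\ep^2$.
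\end{theorem}

When the norm is uniformly convex, one can do better by regularizing with the norm and ignoring $\omega$. The next result follows the idea of \citet{AZ} and \citet{DD}.

\begin{proposition}\label{prop:norm}
Let Assumption~\ref{as:basic} and A1 hold with $\Delta<\infty$. Suppose a norm $|\cdot|$ satisfies $\|\cdot\|\le|\cdot|\le2\|\cdot\|$, and $\frac12|\cdot|^2$ is $\kappa^{-1}$-strongly convex for $|\cdot|$. Put $P=\lceil\log_2(2+4\Delta/(\lambda\ep^2))\rceil$. Then $\mathcal O(\kappa NP^2\log(2\kappa NP))$ calls suffice to find $x\in X$ with $\E\,\G(\hx,x)\le\ep^2$.
\end{proposition}

Both proofs are in Appendix~\ref{app:upper}. The Euclidean norm has $\kappa=1$. Convexity therefore helps when subgradients are bounded in the Euclidean norm, as in Section~2 of \citet{JBZ}. We show next that it does not help under the relative condition of their Section~3.

\section{Lower Bounds for Convex Objectives}\label{sec:lower}

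\subsection{Preliminaries and Assumptions}

An algorithm knows $X$, $\omega$, $x^0$, the norm, all parameters, and a finite family that contains $f$. It may use randomness and unlimited computation. It queries points of $X$ adaptively and returns a point of $X$. The \emph{exact oracle} returns the germ of $f$ at the query point, which includes the value and the whole subdifferential. From now on,
\[
\omega(x)=\sum_{k=1}^d x_k\log x_k .
\]

\subsection{Construction of the Hard Instances}\label{sec:construction}

Fix integers $m\ge2$ and $n\ge8$, and set
\begin{gather*}
s=2^{-m},\qquad \delta=\frac1{16n},\qquad b=64n^28^m,\qquad \Lambda=\log b,\\
w_i=\min\{i,m+1-i\}^2,\qquad c_i=w_i4^{-i}\qquad(1\le i\le m).
\end{gather*}
Since $\sum k^24^{-k}=20/27$, $\sum k^{-2}<2$ and $\sum k^22^{-k}=6$, the weights satisfy
\begin{equation}\label{eq:weights}
\sum_ic_i\le1,\qquad\sum_i\frac1{w_i}\le4,\qquad\sum_iw_i2^i\le\frac{12}s,\qquad\sum_iw_i\le m^3 .
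\end{equation}

\paragraph{The polytope.}
View $\mathcal T=\{1,\dots,b\}^n$ as the leaves of a tree. A node of depth $j$ is the set of words with a given prefix of length $j$. Let $d=mb^n$, and write a point of $\R^d$ as
\[
x=(c_1q_1,\dots,c_mq_m),\qquad q_i\in\R^{\mathcal T}.
\]
The polytope $X$ is defined by three groups of constraints:
\begin{enumerate}[label=(X\arabic*)]
\item each $q_i$ is a probability vector;
\item $q_{i+1}\le8q_i$ for $i<m$;
\item $q_m(v')\ge b^{-2}q_1(v)$ for every node $v$ and every child $v'$ of $v$.
\end{enumerate}
At the starting point $x^0$, every $q_i$ is uniform. We use the norm and the linear maps
\[
\|x\|^2=\sum_ic_i\|q_i\|_1^2,\qquad y_x=\sum_i2^{-i}q_i,\qquad x(v)=\sum_ic_iq_i(v).
\]

\paragraph{The objectives.}
For a hidden word $\theta\in\mathcal T$, let $\mathcal T=v_0\supset v_1\supset\dots\supset v_n=\{\theta\}$ be the nodes containing it. Define
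\[
a_j(x)=-y_x(v_j)-j\delta,\qquad f_\theta(x)=\max_{1\le j\le n}a_j(x).
\]
The smooth version is the following maximum over probability vectors $\pi\in\R^n$:
\begin{equation}\label{eq:smooth}
\tilde f_\theta(x)=\max_\pi\Big\{\sum_j\pi_ja_j(x)-\frac\delta{4\Lambda}\psi(\pi)\Big\},\qquad
\psi(\pi)=\sum_j\Big(\pi_j+\frac1n\Big)\log(1+n\pi_j).
\end{equation}

Informally, to lower $f_\theta$ by $s$ one must carry an amount $s$ of $y$-mass about $sn$ levels further down the hidden path. With a single probability vector this has entropy cost about $s\cdot sn\Lambda$. In the light block $q_m$ it costs only $s^2\cdot sn\Lambda$. That block holds little $y$-mass, so it has to pass its old contents on to the heavier blocks. Constraint (X2) makes these transfers cheap at every feasible point. Constraint (X3) prevents an algorithm from obstructing the next step with tiny coordinates.

\subsection{Complexity Analysis}

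\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let the parameters of Assumptions~\ref{as:basic} and~\ref{as:oracle} be given, with $H\ge C$. In each case below there are a polytope $X$ in the open positive orthant, a norm, a point $x^0$, and a finite family of convex functions that satisfy those assumptions with the entropy as $\omega$. Every algorithm making at most $Q$ calls returns, on some member of the family, a point $x$ with
\[
\E\,\G(\hx,x)>\ep^2 .
\]
\begin{enumerate}[label=(\alph*)]
\item \textbf{Under A1.} If $N\ge C\log^3H$, this holds for polyhedral functions, the exact oracle, and
\[
Q=\frac{cNH}{\log(NH)}=\frac{c}{\log(NH)}\min\Big\{\frac{L^2\Delta}{\lambda\ep^4},\ \frac{L^2R^{1/3}}{\lambda^{2/3}\ep^{8/3}}\Big\}.
\]
\item \textbf{Under A2.} This holds for a suitable stochastic gradient oracle and
\[
Q=\frac{cNH}{\log^7H}=\frac{c}{\log^7H}\Big(1+\frac{\sigma^2}{\ep^2}\Big)\min\Big\{\frac{\beta\Delta}{\ep^2},\ \Big(\frac{\beta^2R}{\ep^2}\Big)^{1/3}\Big\}.
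\]
If $\sigma=0$, it holds for the exact oracle and $Q=cH/\log^4H$.
\end{enumerate}
\end{theorem}

For fixed problem parameters, the conditions on $N$ and $H$ hold once $\ep$ is small. The theorem follows by rescaling from three lemmas. All proofs are in Appendix~\ref{app:lower}. In the lemmas, $f$ stands for either $f_\theta$ or $\tilde f_\theta$. The first one records the parameters of the construction.

\begin{lemma}\label{lem:regular}
The polytope $X$ contains $x^0$ and lies in the open positive orthant, and $\omega$ is $1$-strongly convex on $X$. The function $f$ is convex and $2$-Lipschitz. For all $x\in X$,
\[
f(x^0)-f(x)\le2,\qquad D_\omega(x,x^0)\le n\Lambda .
\]
The gradient of $\tilde f_\theta$ is $512n\Lambda$-Lipschitz, and the maximizer in \eqref{eq:smooth} has $\pi_j=0$ whenever $a_j(x)<f_\theta(x)-\delta/4$.
\end{lemma}

The second lemma expresses that each query reveals at most one letter of $\theta$.

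\begin{lemma}\label{lem:hide}
Let $\theta$ be uniform on $\mathcal T$. With probability at least $1/2$, the output $x$ of a deterministic algorithm making at most $n/2$ exact queries satisfies
\begin{equation}\label{eq:uninformed}
x(v_n)\le4b^{-n/2}.
\end{equation}
\end{lemma}

The third lemma is the main estimate. It excludes every spurious stationary point in $X$.

\begin{lemma}\label{lem:main}
Let $C_0=2304$ and suppose that
\begin{equation}\label{eq:lambda}
\lambda\ge C_0\,s\,\big(m^3+(1+sn)\Lambda\big).
\end{equation}
Then every $x\in X$ that satisfies \eqref{eq:uninformed} has
\[
D_\omega(\hx,x)+D_\omega(x,\hx)\ge\min\Big\{\frac{\lambda s}{264},\ \frac{n\Lambda}{4096}\Big\}.
\]
\end{lemma}

\begin{remark}[Dimension]\label{rem:dim}
Our norm is a weighted $\ell_2$-sum of $\ell_1$ norms. Replace each $\|\cdot\|_1$ by $2\|\cdot\|_p$, where $d^{1-1/p}=2$. Since $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex \citep{BCL}, Proposition~\ref{prop:norm} applies with $\kappa=\mathcal O(\log d)$. Conversely, the instances in part (b) have $\log d=\mathcal O(H)$. Their oracle satisfies A1 with $L=\sigma$ once $\sigma^2\ge C\ep^2\log^3H$, and we are free to decrease $H$. In this range, the stochastic nonsmooth complexity for such norms is therefore $N\min\{H,\log d\}$, up to logarithms of $N$, $\Delta/(\lambda\ep^2)$ and $\log d$.
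\end{remark}

\begin{remark}[Other measures]
By \eqref{eq:gap} below, the envelope gap $f(x)-F_{2\lambda}^\omega(x)$ is at least $\frac\lambda2\G(\hx,x)$. Linearizing the convex function $f$ inside the envelope only increases the gap. Hence Theorem~\ref{thm:lower} also applies to the envelope gap and to the forward--backward gap.
\end{remark}

\section{Conclusion}

Given only the initial objective gap, convex problems have the same dimension-free complexity of Bregman stationarity as relatively weakly convex ones, up to logarithms. A bound on the initial distance helps exactly as much as a warm start does. The lower bounds use a constraint set, feasible outputs, and exponential dimension. We leave open whether they persist when $r=0$, or in polynomial dimension for some other norm and distance generating function.

\appendix

\section{Proof of Results in Section~\ref{sec:upper}}\label{app:upper}

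We use the three-point inequality. If $\varphi$ is convex and $x^+$ minimizes $\varphi+D_\omega(\cdot,x)$ on $X$, then
\begin{equation}\label{eq:three}
\varphi(z)+D_\omega(z,x)\ge\varphi(x^+)+D_\omega(x^+,x)+D_\omega(z,x^+)\qquad(z\in X).
\end{equation}
Taking $\varphi=\lambda f$ and $z=x$ gives the first inequality below. Testing the definition of $F^\omega_{2\lambda}(x)$ at $\hx$ then gives the second:
\begin{equation}\label{eq:gap}
f(x)-f(\hx)\ge\lambda\G(\hx,x),\qquad f(x)-F_{2\lambda}^\omega(x)\ge\tfrac\lambda2\G(\hx,x).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $x^+$ be obtained from $x$ by a mirror step of size $t$, and fix $z\in X$. Under A1, \eqref{eq:three} and Young's inequality give
\begin{equation}\label{eq:step1}
\E D_\omega(z,x^+)\le D_\omega(z,x)+t\big(f(z)-f(x)\big)+t^2L^2/2 .
\end{equation}
Under A2 with $t\le1/(2\beta)$, we have $t(f(x^+)-f(z))\le t\ip{\nabla f(x)}{x^+-z}+\frac12D_\omega(x^+,x)$. The same argument then gives
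\begin{equation}\label{eq:step2}
\E D_\omega(z,x^+)\le D_\omega(z,x)+t\big(f(z)-\E f(x^+)\big)+t^2\sigma^2 .
\end{equation}

\emph{First phase.} Let $K_1=\lceil NH\rceil$ and $\Delta'=\E f(z^0)-f(x^*)$. Under A1, summing \eqref{eq:step1} with $z=x^*$ and step size $\sqrt{2R/K_1}/L$ gives $\Delta'\le L\sqrt{2R/K_1}$. Under A2, the guarantee of \citet{GL} for convex objectives is $\Delta'\le C(\beta R/K_1^2+\sigma\sqrt{R/K_1})$. This phase is run only when $R=\lambda^2\ep^2H^3$, so in both cases $\Delta'\le C\lambda\ep^2H$. The same bound holds when the phase is skipped.

\emph{Second phase.} We have $F_\lambda^\omega(x^+)-F_\lambda^\omega(x)\le\lambda^{-1}(D_\omega(\hx,x^+)-D_\omega(\hx,x))$. Apply \eqref{eq:step1} or \eqref{eq:step2} with $z=\hx$ and $t=\lambda/(2N)$, and use \eqref{eq:gap}. Let $V=F_\lambda^\omega$ under A1 and $V=F_\lambda^\omega+(t/\lambda)f$ under A2. In both cases,
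\[
t\,\G(\hx,x)\le V(x)-\E V(x^+)+t\ep^2/2 .
\]
Since $f(x^*)\le F_\lambda^\omega\le f$ on $X$, the total expected decrease of $V$ is at most $3\Delta'/2$. The output therefore satisfies
\[
\E\,\G(\hx,x)\le\frac{3N\Delta'}{\lambda K}+\frac{\ep^2}2,
\]
which is at most $\ep^2$ for $K\ge CNH$.\qed

\subsection{Proof of Proposition~\ref{prop:norm}}

For $0\le k\le P$ let $\mu_k=2^{P-k}\cdot8\lambda$. Starting from $x_0=x^0$, define
\[
\Phi_k=F+\frac{|\cdot-x_k|^2}{2\mu_k},\qquad\gamma_k=\frac2{\mu_k}\big(F(x_k)-\min\Phi_k\big).
\]
Obtain $x_{k+1}$ from $K$ steps of regularized dual averaging on $\Phi_k$. For an $\eta$-strongly convex regularizer, this method has expected error at most $CL^2\log(K+1)/(\eta K)$ \citep{Xiao}. Hence $e_k:=\Phi_k(x_{k+1})-\min\Phi_k$ satisfies $\E e_k\le\mu_k\zeta$, where $\zeta=C\kappa L^2\log(K+1)/K$.

Let $p$ minimize $\Phi_k$. There is $g\in\partial F(p)$ such that $-g$ is a subgradient of the regularizer at $p$. Thus $|g|_*=|p-x_k|/\mu_k$ and $\ip g{x_k-p}=\mu_k|g|_*^2$. Convexity of $F$ gives $|g|_*^2\le\gamma_k$. Convexity of the regularizer gives $e_k\ge F(x_{k+1})-F(p)-\ip g{x_{k+1}-p}$. Consequently,
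\[
F(z)\ge F(x_{k+1})-e_k+\ip g{z-x_{k+1}}\quad\text{for all }z,
\]
and so $\gamma_{k+1}\le\gamma_k+2e_k/\mu_{k+1}$. Since $\gamma_0\le2\Delta/\mu_0\le\ep^2/16$, we obtain $\E\gamma_P\le\ep^2/16+4P\zeta$.

Finally, $D_\omega(z,x)/(2\lambda)\ge|z-x|^2/(2\mu_P)$ on $X$. By \eqref{eq:gap}, the point $x=x_P$ has $\G(\hx,x)\le8\gamma_P$. Taking $K=\lceil C\kappa NP\log(2\kappa NP)\rceil$ completes the proof.\qed

\section{Proof of Results in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:regular}}

The uniform vectors satisfy (X1)--(X3). Since $8^m\le b$, constraint (X2) implies
\begin{equation}\label{eq:compare}
q_m/b\le q_i\le bq_1\qquad(1\le i\le m).
\end{equation}
With (X3), this gives $q_i(v')\ge b^{-3}q_1(v)$ for each child $v'$ of $v$. By induction,
\begin{equation}\label{eq:floor}
q_i(v')\ge b^{-3l}q_1(v)\quad\text{if $v'$ lies $l\ge1$ levels below $v$.}
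\end{equation}
In particular, all entries of all $q_i$ are at least $b^{-3n}$.

On $X$ we have $D_\omega(x',x)=\sum_ic_i\,\mathrm{KL}(q_i'\|q_i)$. Pinsker's inequality gives strong convexity, and $\sum c_i\le1$ gives $D_\omega(x,x^0)\le n\Lambda$. By Cauchy--Schwarz and \eqref{eq:weights}, $\|y_x\|_1\le2\|x\|$ on $\R^d$. So each $a_j$ is $2$-Lipschitz, and both objectives are convex and $2$-Lipschitz.

On the simplex, $0\le\psi\le2\Lambda$. Hence $f_\theta-\delta/2\le\tilde f_\theta\le f_\theta$, and both functions take values in $[-2,0]$ on $X$.

The Hessian of $\psi$ is diagonal with entries $1/(\pi_j+1/n)$. By Cauchy--Schwarz, $\psi$ is $\frac12$-strongly convex for $\ell_1$. The maximizer in \eqref{eq:smooth} is therefore an $(8\Lambda/\delta)$-Lipschitz function of $(a_j)_j$, from $\ell_\infty$ to $\ell_1$. Thus $\nabla\tilde f_\theta=\sum_j\pi_j\nabla a_j$ has Lipschitz constant $32\Lambda/\delta=512n\Lambda$.

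Any two partial derivatives of $\psi$ differ by at most $\log(n+1)\le\Lambda$. If $\pi_j>0$ and $a_j<f_\theta-\delta/4$, moving weight from $j$ to a maximal piece would increase the expression in \eqref{eq:smooth}. So $\pi_j=0$ at the maximizer.\qed

\subsection{Proof of Lemma~\ref{lem:hide}}

Let $f^{(k)}$ be defined like $f$, using only $a_1,\dots,a_k$. In \eqref{eq:smooth} this means imposing $\pi_j=0$ for $j>k$. The function $f^{(k)}$ depends only on $\theta_1,\dots,\theta_k$.

Consider an auxiliary run in which the $k$-th query $x^k$ is answered using $f^{(k)}$. In this run, $x^k$ depends only on $\theta_1,\dots,\theta_{k-1}$. The vector $y_{x^k}$ is nonnegative with mass at most $1$, so $\E\,y_{x^k}(v_k)\le1/b$. By Markov's inequality and a union bound,
\begin{equation}\label{eq:good}
y_{x^k}(v_k)\le\delta/2\quad\text{for every query }k,
\end{equation}
except with probability at most $n/(\delta b)\le1/4$.

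Under \eqref{eq:good}, every $j>k$ has $a_j(x^k)\le-(k+1)\delta\le a_k(x^k)-\delta/2$. By Lemma~\ref{lem:regular}, $f$ and $f^{(k)}$ then agree near $x^k$. By induction on $k$, the real run coincides with the auxiliary run.

The auxiliary output $x$ depends only on the first $\lfloor n/2\rfloor$ letters of $\theta$, and it has mass at most $1$. Hence $\E\,x(v_n)\le b^{-n/2}$. It violates \eqref{eq:uninformed} with probability at most $1/4$, and the lemma follows.\qed

\subsection{Proof of Lemma~\ref{lem:main}}

Let $q_i$ and $\hq_i$ be the blocks of $x$ and $\hx$, and let $\hy=y_{\hx}$. Put
\[
\ell_i=\log(\hq_i/q_i),\qquad S_i=\ip{\ell_i}{\hq_i-q_i},\qquad
S=\sum_ic_iS_i=D_\omega(\hx,x)+D_\omega(x,\hx).
\]
We construct a feasible descent direction at $\hx$ and test the optimality condition against it.

\paragraph{Step 1: comparing node masses.}
Let $v$ be a node. The log-sum inequality on the coordinates below $v$ gives
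\[
S\ge D_\omega(\hx,x)\ge\hx(v)\log\frac{\hx(v)}{x(v)}-\hx(v).
\]
Cauchy--Schwarz and \eqref{eq:weights} give $\hy(v)^2\le4\sum_ic_i\hq_i(v)^2\le4\hx(v)$. Therefore
\begin{equation}\label{eq:mass}
\log\frac1{x(v)}\le1+\frac{4S}{\hy(v)^2}+\log\frac4{\hy(v)^2}.
\end{equation}
If $\hy(v_n)>1/16$, then \eqref{eq:uninformed} and \eqref{eq:mass} give $n\Lambda/2\le10+1024S$. Since $n\Lambda\ge40$, we get $S\ge n\Lambda/4096$ and are done. From now on, assume $\hy(v_n)\le1/16$.

\paragraph{Step 2: the nearly active pieces.}
Let $\tau=\min_{1\le j\le n}\{\hy(v_j)+j\delta\}$. Taking $j=n$ shows that $\tau\le1/8$. Call $j\ge1$ \emph{nearly active} if $\hy(v_j)+j\delta\le\tau+\delta/2$. Each such index satisfies
\begin{equation}\label{eq:active}
\hy(v_j)\le1/8 .
\end{equation}
By Lemma~\ref{lem:regular}, every subgradient of $f$ at $\hx$ is a convex combination of gradients of nearly active pieces.

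Let $J$ be the largest nearly active index, so $J\delta\le\tau+\delta/2$. Set $l=\lceil s/\delta\rceil+1\le16sn+2$ and $j_0=\max\{J-l,0\}$. If $j_0\ge1$, then $\hy(v_{j_0})\ge\tau-j_0\delta\ge s$. If $j_0=0$, then $\hy(v_0)=1-s\ge s$.

By \eqref{eq:floor} and \eqref{eq:compare}, $q_m(v_J)\ge b^{-3l}q_1(v_{j_0})\ge b^{-3l-1}x(v_{j_0})$. Apply \eqref{eq:mass} at $v_{j_0}$ and use $4/s^2\le b$ to obtain
\begin{equation}\label{eq:frontier}
\log\frac1{q_m(v_J)}\le(3l+3)\Lambda+\frac{4S}{s^2}.
\end{equation}

\paragraph{Step 3: a target distribution.}
Let $u_0$ be $q_m$ conditioned on $v_J$, and let $\nu=(u_0+\hq_1)/2$. For $0\le k<n$, let $\nu^{(k)}$ be the law of a word whose first $k$ letters are drawn from $\nu$ and whose other letters are independent and uniform. Define the probability vector
\[
u=\Big(1-\frac1{8n}\Big)u_0+\frac1{8n^2}\sum_{k=0}^{n-1}\nu^{(k)} .
\]
We claim that
\begin{align}
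u(v_j)&\ge7/8&&(j\le J),\label{eq:u1}\\
u(v')&\ge b^{-2}\big(7\hq_1(v)+u(v)\big)&&(v'\text{ a child of }v),\label{eq:u2}\\
\ip{\ell_i}u&\le(48sn+11)\Lambda+4S/s^2&&(1\le i\le m).\label{eq:u3}
\end{align}
The first inequality holds because $u_0$ is supported on $v_J$.

For the second, let $v$ have depth $j$ and put $M=\max_k\nu^{(k)}(v)$. Since $\nu^{(k)}(v)=\nu(v)$ for $k\ge j$, we have $M\ge\nu(v)$, and the maximum is attained at some $k\le j$. For that $k$, $\nu^{(k)}(v')=M/b$. Hence $u(v')\ge M/(8n^2b)\ge16M/b^2$. Both $\hq_1(v)$ and $u(v)$ are at most $2M$, which proves \eqref{eq:u2}.

For the third, \eqref{eq:compare} gives $u_0\le bq_i/q_m(v_J)$. By Jensen's inequality,
\[
\ip{\ell_i}{u_0}\le\log\ip{\hq_i/q_i}{u_0}\le\Lambda+\log\frac1{q_m(v_J)} .
\]
By \eqref{eq:floor}, $\ell_i\le3n\Lambda$, so the rest of $u$ contributes at most $\Lambda$. Now \eqref{eq:frontier} and $3l+5\le48sn+11$ give \eqref{eq:u3}.

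\paragraph{Step 4: a feasible direction.}
Define
\[
z_i=3\sum_{j=i+1}^m4^{-j}\hq_j+4^{-m}u,\qquad h_i=8^iz_i-2^i\hq_i,\qquad h=(c_1h_1,\dots,c_mh_m).
\]
The vector $z_i$ has mass $4^{-i}$, so $h_i$ has mass zero. All coordinates of $\hx$ are positive. To show that $\hx+th\in X$ for small $t>0$, it remains to check the tight constraints in (X2) and (X3).

At a coordinate where $\hq_{i+1}=8\hq_i$, the inequality $z_{i+1}\le z_i$ gives
\[
h_{i+1}-8h_i=8^{i+1}(z_{i+1}-z_i)-2^i\hq_{i+1}\le0 .
\]
Next, $\hq_j\le8^{j-1}\hq_1$ gives $h_1\le8z_1\le2^m(6\hq_1+u)$. Also $h_m=2^m(u-\hq_m)$. If $\hq_m(v')=b^{-2}\hq_1(v)$, then \eqref{eq:u2} gives
\[
h_m(v')-b^{-2}h_1(v)\ge2^m\big[u(v')-b^{-2}\big(7\hq_1(v)+u(v)\big)\big]\ge0 .
\]
Thus $h$ is feasible.

\paragraph{Step 5: descent.}
Summing the geometric series, we find
\[
y_h=\sum_i(4^iz_i-\hq_i)=\frac43(1-4^{-m})u-4\sum_i4^{-i}\hq_i\ \ge\ u-2\hy .
\]
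By \eqref{eq:active} and \eqref{eq:u1}, $y_h(v_j)\ge1/2$ for every nearly active $j$. Hence $f'(\hx;h)\le-1/2$. The optimality of $\hx$ now gives
\begin{equation}\label{eq:opt}
\frac\lambda2\le\ip{\nabla\omega(\hx)-\nabla\omega(x)}h=\sum_ic_i\ip{\ell_i}{h_i}
\le3\sum_{i<j}w_i2^i4^{-j}\ip{\ell_i}{\hq_j}+s^2\sum_iw_i2^i\ip{\ell_i}u .
\end{equation}
The last inequality uses $\ip{\ell_i}{\hq_i}=\mathrm{KL}(\hq_i\|q_i)\ge0$.

\paragraph{Step 6: the cost of the transfers.}
Every coordinate contributes a nonnegative amount to $S_i$. Where $\ell_i>0$, that amount is $\hq_i\ell_i(1-e^{-\ell_i})\ge\frac12\hq_i\min\{\ell_i^2,\ell_i\}$. Apply Cauchy--Schwarz on $\{0<\ell_i\le1\}$, and use $\hq_j\le8^{j-i}\hq_i$ both there and on $\{\ell_i>1\}$. For $j>i$ this yields
\[
\ip{\ell_i}{\hq_j}\le\sqrt{2\cdot8^{j-i}S_i}+2\cdot8^{j-i}S_i .
\]
The sums over $i<j\le m$ are geometric:
\[
\sum_j2^i4^{-j}8^{(j-i)/2}\le(1+\sqrt2)2^{-i},\qquad\sum_j2^i4^{-j}8^{j-i}\le\frac{2\cdot4^{-i}}s .
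\]
By \eqref{eq:weights}, the first term on the right of \eqref{eq:opt} is therefore at most
\[
11\sum_i\sqrt{w_i}\sqrt{c_iS_i}+\frac{12S}s\le11\sqrt{m^3S}+\frac{12S}s\le6m^3s+\frac{18S}s .
\]
By \eqref{eq:weights} and \eqref{eq:u3}, the second term is at most $12s(48sn+11)\Lambda+48S/s$. Combining these bounds with \eqref{eq:lambda},
\[
\frac\lambda2\le576\,s\big(m^3+(1+sn)\Lambda\big)+\frac{66S}s\le\frac\lambda4+\frac{66S}s .
\]
Hence $S\ge\lambda s/264$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\alpha=1100$, and choose $m$ with $H/(4\alpha)<2^m\le H/(2\alpha)$. In each case below we choose $n$ and a number $\bar\lambda$ that satisfies \eqref{eq:lambda}. We then set
\[
A=\alpha\lambda\ep^2/s,\qquad B=\lambda A/\bar\lambda .
\]
The final instance has feasible set $BX$, starting point $Bx^0$, norm $\|\cdot\|/\sqrt B$, and objective $Af(\cdot/B)$.

Since $D_\omega(Bz,Bx)=BD_\omega(z,x)$, the entropy remains $1$-strongly convex. The proximal map of the final instance with parameter $\lambda$ corresponds to that of the original instance with parameter $\bar\lambda$. By Lemma~\ref{lem:regular}, the final instance has:
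\begin{itemize}
\item initial gap at most $2A\le\lambda\ep^2H\le\Delta$;
\item initial Bregman distance at most $Bn\Lambda$;
\item Lipschitz constant $L_1$, where $L_1^2=4A^2/B=4\alpha\ep^2\bar\lambda/s$;
\item smoothness constant $512n\Lambda\bar\lambda/\lambda$, when $f=\tilde f_\theta$.
\end{itemize}
By Lemmas~\ref{lem:hide} and~\ref{lem:main}, the output of a deterministic algorithm with at most $n/2$ exact queries satisfies, with probability at least $1/2$ over $\theta$,
\begin{equation}\label{eq:scaled}
\G(\hx,x)\ge\min\Big\{4\ep^2,\ \frac{Bn\Lambda}{4096\lambda^2}\Big\}.
\end{equation}
Here we used $B\bar\lambda s/(264\lambda^2)=\alpha\ep^2/264\ge4\ep^2$. Our choices will ensure
\begin{equation}\label{eq:range}
c\lambda^2\ep^2/s^3\le Bn\Lambda\le\lambda^2\ep^2/s^3 .
\end{equation}
The upper bound is at most $\lambda^2\ep^2H^3\le R$, so Assumption~\ref{as:basic} holds. For large $H$, the lower bound makes the minimum in \eqref{eq:scaled} equal to $4\ep^2$.

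\paragraph{Part (a).}
Take $f=f_\theta$ and $\bar\lambda=sN/(4\alpha)$, so that $L_1=L$. Let $n$ be the largest integer with
\[
sn\Lambda\le\frac N{8\alpha C_0},
\]
where $\Lambda$ depends on $n$. For large $N$ and $H$, we have $8\le n\le NH$ and $\Lambda\le C\log(NH)$. Maximality gives $sn\Lambda\ge cN$.

The hypothesis $N\ge C\log^3H$ gives $m^3+\Lambda\le N/(8\alpha C_0)$, so $\bar\lambda$ satisfies \eqref{eq:lambda}. Since $B=4\alpha^2\lambda^2\ep^2/(s^2N)$ and $\alpha\le2C_0$, \eqref{eq:range} holds. Finally,
\[
n\ge\frac{cNH}{\log(NH)} .
\]
Condition on the internal randomness of an algorithm with at most $n/2$ queries, and apply \eqref{eq:scaled}. Averaged over $\theta$, its expected stationarity measure is at least $2\ep^2$. The same bound therefore holds for some fixed $\theta$.

\paragraph{Part (b).}
Take $f=\tilde f_\theta$ and
\[
n=\lfloor c_1/(sm^4)\rfloor,\qquad\bar\lambda=1/(512n\Lambda),
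\]
where $c_1$ is a small absolute constant. The smoothness constant is then $1/\lambda=\beta$.

For large $H$ we have $8\le n\le2^m$, so $\Lambda$ is of order $m$ and $\bar\lambda$ is of order $sm^3/c_1$. Thus $\bar\lambda$ satisfies \eqref{eq:lambda} when $c_1$ is small. Moreover, $Bn\Lambda=512\alpha\lambda^2\ep^2(n\Lambda)^2/s$. This gives the upper bound in \eqref{eq:range}, and the lower bound with an extra factor $m^{-6}$. That weaker bound still suffices, because $8^m/m^6\to\infty$. Since $n\ge cH/\log^4H$, the claim for the exact oracle follows as in part (a).

For $\sigma>0$, put $p=\min\{1,L_1^2/\sigma^2\}$. At the $k$-th call, the oracle returns the gradient multiplied by $Z_k/p$, where the $Z_k$ are independent Bernoulli variables with mean $p$. It is unbiased, with variance at most $(1/p-1)L_1^2\le\sigma^2$ and second moment at most $L_1^2/p$.

If $Q\le n/(16p)$, then with probability at least $7/8$ at most $n/2$ of $Z_1,\dots,Z_Q$ equal $1$. Conditioned on such a sequence and on its internal randomness, the algorithm can be simulated deterministically with at most $n/2$ exact queries. By \eqref{eq:scaled}, its expected stationarity measure is at least $\frac78\cdot\frac12\cdot4\ep^2>\ep^2$ for some $\theta$. Finally, $L_1^2\le Cm^3\ep^2$ gives $1/p\ge cN/m^3$, and so $n/(16p)\ge cNH/\log^7H$.\qed

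\end{document}
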